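# A SHORT PROOF OF THE NECESSARY CONDITION FOR SMOOTH-CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Mezei [1] extended the multiplier rule of Ioffe and Tikhomirov [2] for smooth-convex problems to a sequence of inequality constraints. This note proves his theorem in full by showing that one convex cone is not dense. Apart from elementary calculus and convexity, it uses only the separation theorem and Banach's open mapping theorem, once each.

The idea of mixing finitely many controls comes from [2]. The successive approximation used below goes back to Lyusternik and Graves [3]; for cone constraints see Robinson [4]. The closest work in method is Magaril-Il'yaev's [5], which treats smooth problems on a cone by Newton's method and separation. Other general forms of the Lagrange principle are given in [6, 7]. The simplification here has two sources. Arguing by density makes interior points unnecessary. Leaving the weights of the controls unnormalized lets every assertion of the theorem be read off from one inequality, with no reference to active constraints. The proof also repairs a gap in [1] (Remark 2).

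Write $\mathbf N=\{1,2,\dots\}$ and $\mathbf N_0=\mathbf N\cup\{0\}$. The space $l^\infty=l^\infty(\mathbf N_0)$ is ordered coordinatewise, and $\mathbf 1=(1,1,\dots)$. Its dual is identified with the bounded finitely additive measures on $\mathbf N_0$. The data are real Banach spaces $X,Y$, a set $U$, and maps $f=(f_0,f_1,\dots):X\times U\to l^\infty$ and $F:X\times U\to Y$. The problem is

$$f_0(x,u)\to\inf,\qquad F(x,u)=0,\qquad f_i(x,u)\le 0\quad(i\in\mathbf N). \tag{1}$$

It is *smooth-convex* at $(x_*,u_*)$ under the following conditions.

A) The pair $(x_*,u_*)$ is feasible.

B) For each $u\in U$, the maps $f(\cdot,u):X\to l^\infty$ and $F(\cdot,u):X\to Y$ are $C^1$ at $x_*$. That is, they are Fréchet differentiable near $x_*$, with derivatives continuous at $x_*$.

C) For all $x$ in some neighbourhood of $x_*$, all $u^1,u^2\in U$ and all $\theta\in[0,1]$, some $\bar u\in U$ satisfies

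$$F(x,\bar u)=\theta F(x,u^1)+(1-\theta)F(x,u^2),\qquad f(x,\bar u)\le\theta f(x,u^1)+(1-\theta)f(x,u^2).$$

By induction, C) extends to all finite convex combinations. The uniform bounds that [1] also includes in B) will not be needed.

A feasible pair $(x_*,u_*)$ is a *local minimum point* if $f_0(x,u)\ge f_0(x_*,u_*)$ for all feasible $(x,u)$ with $x$ in some neighbourhood of $x_*$. The Lagrange function is

$$\mathcal L(x,u,\lambda,y^*)=\langle\lambda,f(x,u)\rangle+\langle y^*,F(x,u)\rangle .$$

**Theorem** (Mezei). *Let problem* (1) *be smooth-convex at a local minimum point $(x_*,u_*)$, and let the range $L$ of $\partial_1F(x_*,u_*)$ be closed and of finite codimension in $Y$. Then there is a nonzero pair $(\lambda,y^*)\in(l^\infty)^*\times Y^*$ with $\lambda\ge0$ such that*

$$\partial_1\mathcal L(x_*,u_*,\lambda,y^*)=0, \tag{2}$$

$$\mathcal L(x_*,u_*,\lambda,y^*)=\min_{u\in U}\mathcal L(x_*,u,\lambda,y^*), \tag{3}$$

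$$\int_E f(x_*,u_*)\,d\lambda=0\qquad\text{for every }E\subset\mathbf N. \tag{4}$$

**Proof.** After a translation in $X$ and subtraction of a constant from $f_0$, we have $x_*=0$ and $f_0(0,u_*)=0$. Thus $f(0,u_*)\le0$.

Let $W$ be the space of pairs $w=(x,\alpha)$, where $x\in X$ and $\alpha:U\to\mathbf R$ has finite support, with norm $\|x\|+\sum_u|\alpha_u|$. Let $P\subset W$ be the convex cone given by $\alpha\ge0$. For finite $V\subset U$, the pairs with $\alpha$ supported in $V$ form a Banach space $W_V$, in which $P_V=P\cap W_V$ is closed. Put

$$
\begin{aligned}
\varphi(w)&=f(x,u_*)+\sum_u\alpha_uf(x,u), & Sw&=\partial_1f(0,u_*)x+\sum_u\alpha_uf(0,u),\\
\Phi(w)&=F(x,u_*)+\sum_u\alpha_uF(x,u), & Tw&=\partial_1F(0,u_*)x+\sum_u\alpha_uF(0,u).
\end{aligned}
$$

By B), on each $W_V$ the maps $\varphi$ and $\Phi$ are $C^1$ at $0$, where their derivatives are $S$ and $T$. It suffices to prove that the convex cone

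$$K=\{(z,Tw): w\in P,\ z\ge Sw\}$$

is not dense in $l^\infty\times Y$.

Indeed, separating a point from the closure of $K$ then gives a nonzero $(\lambda,y^*)$ with

$$\langle\lambda,z\rangle+\langle y^*,Tw\rangle\ge0\qquad(w\in P,\ z\ge Sw).$$

The choice $w=0$ gives $\lambda\ge0$. Now take $z=Sw$. The choices $w=(\pm x,0)$ give (2). The choice $w=(0,\alpha)$, with $\alpha$ the indicator of $\{u\}$, gives $\mathcal L(0,u,\lambda,y^*)\ge0$ for every $u\in U$. Since $F(0,u_*)=0$ and $f(0,u_*)\le0$, it follows that

$$0\le\mathcal L(0,u_*,\lambda,y^*)=\int_{\mathbf N_0}f(0,u_*)\,d\lambda\le\int_Ef(0,u_*)\,d\lambda\le0 .$$

This yields both (3) and (4).

Suppose, then, that $K$ is dense. We construct feasible pairs with $f_0<0$ and $x$ arbitrarily close to $0$.

*Step 1.* The convex set $T(P)$ is dense in $Y$. A dense convex subset of a finite-dimensional space is the whole space, so $T(P)$ projects onto $Y/L$. As $T(P)+L=T(P)$, we obtain $T(P)=Y$.

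Take a basis $e_1,\dots,e_d$ of a complement of $L$ and points $p_k,q_k\in P$ with $Tp_k=e_k$ and $Tq_k=-e_k$. Fix a finite $V$ such that all these points lie in $P_V$. Apply the open mapping theorem to the surjection

$$X\times\mathbf R^d\to Y,\qquad (x,s)\mapsto\partial_1F(0,u_*)x+\sum_ks_ke_k .$$

It allows us to choose for each $y\in Y$ a preimage $(x,s)$ whose norm is at most a fixed multiple of $\|y\|$. Set $R(y)=(x,0)+\sum_k(s_k^+p_k+s_k^-q_k)$, where $s_k^\pm=\max(\pm s_k,0)$. Then, for some $c>0$,

$$R(y)\in P_V,\qquad TR(y)=y,\qquad\|R(y)\|\le c\|y\|\qquad(y\in Y). \tag{5}$$

Let $M$ be the norm of $S$ on $W_V$. Approximating the point $(-(2cM+2)\mathbf 1,\,0)$ by elements of $K$, we find $v\in P$ with

$$Sv\le-(2cM+1)\mathbf 1,\qquad\|Tv\|<1. \tag{6}$$

*Step 2.* From now on we work in $W_{V'}$, where $V'\supset V$ is finite and $v\in W_{V'}$. By the mean value inequality, there is a ball $B$ about $0$ such that

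$$\|\Phi(w')-\Phi(w)-T(w'-w)\|\le\frac{\|w'-w\|}{2c}\qquad(w,w'\in B). \tag{7}$$

We have $\Phi(tv)=tTv+o(t)$. So for all small $t>0$, $\|\Phi(tv)\|\le t$ and $B$ contains the closed ball of radius $2ct$ about $tv$. Define

$$w_0=tv,\qquad w_{n+1}=w_n+R(-\Phi(w_n)).$$

We claim that $\|\Phi(w_n)\|\le2^{-n}t$ for all $n$. If this holds up to $n$, then (5) gives $\|w_{k+1}-w_k\|\le2^{-k}ct$ for $k\le n$, so $w_n,w_{n+1}\in B$. Since $T(w_{n+1}-w_n)=-\Phi(w_n)$, inequality (7) gives $\|\Phi(w_{n+1})\|\le2^{-n-1}t$, which proves the claim.

The increments lie in the closed convex cone $P_V$, and their norms sum to at most $2ct$. Hence $w_n$ converges to a point $w(t)\in P\cap B$ with

$$w(t)-tv\in P_V,\qquad\|w(t)-tv\|\le2ct,\qquad\Phi(w(t))=0. \tag{8}$$

*Step 3.* By (6) and (8), $\|w(t)\|=O(t)$ and $Sw(t)\le tSv+2cMt\mathbf 1\le-t\mathbf 1$. Therefore, for small $t>0$,

$$\varphi(w(t))=f(0,u_*)+Sw(t)+o(t)\le-\frac t2\,\mathbf 1,$$

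because the remainder is $o(t)$ in the norm of $l^\infty$. Write $w(t)=(x,\alpha)$ and $\sigma=1+\sum_u\alpha_u$. For small $t$, condition C) applies at $x$. With the weights $1/\sigma$ at $u_*$ and $\alpha_u/\sigma$ at $u$, it provides $\bar u\in U$ such that

$$F(x,\bar u)=\frac{\Phi(w(t))}{\sigma}=0,\qquad f(x,\bar u)\le\frac{\varphi(w(t))}{\sigma}\le-\frac{t}{2\sigma}\,\mathbf 1 .$$

Thus $(x,\bar u)$ is feasible, $f_0(x,\bar u)<0$, and $x\to0$ as $t\to0$. This contradicts local minimality. □

**Remark 1.** The proof in [1], which follows the scheme of [2], distinguishes three cases and constructs a functional in each. It produces interior points of several auxiliary sets, introduces an extra parameter to keep the weights positive, and quotes Lyusternik's theorem. None of this occurs above. The nonlinear equation is solved directly in Step 2, and the weights stay nonnegative because each correction lies in $P$.

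One could instead start from a smooth multiplier rule such as that of [5]. Since B) is not uniform in $u$, the rule would be applied to finitely many controls at a time. Besides the proof of the rule itself, this route needs a compactness argument to combine the multipliers (compare [8]) and a proof that their weak\* limit is nonzero. Here the multiplier is obtained for all of $U$ at once.

**Remark 2.** In the main case of [1], $\lambda$ is constructed so as to vanish on the set of inactive indices. This is not always possible. Let $X=\mathbf R$ and $Y=\{0\}$, let $U$ be a single point, and put

$$f_0(x)=-x,\qquad f_{2k}(x)=-x,\qquad f_{2k-1}(x)=x-\frac1k\qquad(k\in\mathbf N).$$

Only $x_*=0$ is feasible, and all hypotheses of [1] hold. The inactive indices are the odd ones. If $\lambda\ge0$ vanishes on the set of odd indices, then (2) reads $\lambda(\mathbf N_0)=0$, so $(\lambda,y^*)=0$. A valid multiplier is the unit mass at $0$ plus the limit along a free ultrafilter on the odd indices.

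The gap is in the last step of [1]. Each inactive constraint is shown to persist for small $t$, but no single $t$ need serve for all of them. Step 3 above estimates all the constraints together.

**Remark 3.** As in [1], condition B) concerns $f(\cdot,u)$ as a map into $l^\infty$. Smoothness of each coordinate would not suffice, even with uniformly bounded values and derivatives at $x_*$. With $X,Y,U$ as in Remark 2, take $f_0(x)=x$ and $f_i(x)=-\cos(ix)$ for $i\in\mathbf N$. Then $0$ is the only feasible point in $(-\pi,\pi)$. Condition (4) forces $\lambda(\mathbf N)=0$, and (2), read with coordinatewise derivatives, forces $\lambda(\{0\})=0$.
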